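# The limits of sample width bounds for three or more categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby bounded the error of a multi-category classifier by its $\gamma$-width error on a sample of size $m$, plus a complexity term that does not depend on the classifier. We ask how accurate a classifier can be obtained by minimizing such a bound, however the complexity term is improved. We work on the flat two-dimensional torus, with positive Lipschitz densities whose Bayes boundary is a non-degenerate network of $C^2$ curves. Suppose that three categories meet somewhere at angles that are not all $120^\circ$. Then minimizing the published bound gives excess error of order $(\ln m/m)^{3/8}$. The best choice of $\gamma$ gives $m^{-6/11}$, up to logarithms, and no choice of $\gamma$, even one made after seeing the sample, guarantees more. When there are no junctions, and in particular for two categories, the same method attains $m^{-4/7}$ up to logarithms.

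*Keywords:* Multi-category classification, Sample width, Lower bounds, Adversarial training

## 1. Introduction

The $\gamma$-width error $E^\gamma_{\mathbf s}(h)$ of a classifier $h$ is the proportion of a sample $\mathbf s$ that lies within distance $\gamma$ of the region where $h$ gives a different label. Following their work on two categories [2,3], Anthony and Ratsaby [4, Theorem 5.2] considered classifiers from a metric space $X$ of diameter $D$ into $[C]=\{1,\dots,C\}$. They proved that, with probability at least $1-\delta$, for all $h$ and all $\gamma\in(0,D]$,

$$\mathrm{er}_P(h)\le E^\gamma_{\mathbf s}(h)+\epsilon(m,\gamma,\delta),\tag{1}$$

where, with $\mathcal N$ denoting the covering number,

$$\epsilon(m,\gamma,\delta)=\sqrt{\frac2m\Big(C\,\mathcal N(X,\gamma/12,d)\ln\frac{36D}{\gamma}+\ln\frac{4D}{\gamma\delta}\Big)}+\frac1m.\tag{2}$$

They suggested choosing $\gamma$ to make the right-hand side of (1) small.

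A sharper complexity term may select a different $\gamma$. But as long as the term does not depend on $h$, the classifiers with the best guarantee are the minimizers of $E^\gamma_{\mathbf s}$ for some $\gamma$. The accuracy of these minimizers therefore limits every such improvement of (1), including those that depend on the sample or on the distribution.

We find this limit for the regular planar distributions defined in Section 2, when three categories meet at unequal angles. For $m^{-1/2}\ln^2m\le\gamma\le\gamma_0$, where $\gamma_0$ is a small constant, we show that with high probability every minimizer exceeds the Bayes error by

$$\gamma^{3/2}+(m^2\gamma)^{-1/3},$$

up to logarithmic factors, from above and from below. The first term arises because the width error charges for boundary length, which pulls a junction about $\sqrt\gamma$ out of position. The second arises because the learned boundary wanders with the noise. The two balance at $m^{-6/11}$, and widths outside this range guarantee nothing better. Section 6 gives the precise statements and compares them with earlier work.

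## 2. The probabilistic model

Let $X=\mathbb R^2/\mathbb Z^2$, with its flat metric $d$. We write $|A|$ for the area of a region or the size of a finite set. The sample $\mathbf s=((z_i,y_i))_{i=1}^m$ is drawn independently from a distribution $P$ on $X\times[C]$ with densities $p_1,\dots,p_C$, so that $P(A\times\{k\})=\int_Ap_k$. Classifiers are Borel functions $h:X\to[C]$. Put $p_h(z)=p_{h(z)}(z)$ and $\bar p=\max_kp_k$.

We call $P$ *regular* if the following hold.

* **(R1)** Each $p_k$ is positive and Lipschitz.
* **(R2)** There is a non-empty finite union $\Gamma$ of embedded $C^2$ arcs and closed curves, meeting only at endpoints of arcs. Each endpoint, called a *junction*, is shared by exactly three arcs, which leave it in distinct directions. A classifier $h^*$ is constant on each component of $X\setminus\Gamma$ and differs on the two sides of each curve.
* **(R3)** There is $c>0$ with $p_{h^*}(z)-p_k(z)\ge c\,d(z,\Gamma)$ whenever $k\ne h^*(z)$.

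Thus $h^*$ is a Bayes classifier, and there are no junctions when $C=2$. A junction is *unbalanced* if its angles are not all $120^\circ$. Equivalently, its three outgoing unit tangents have non-zero sum.

**Example.** Let $S$ and $T$ be the sines of $2\pi$ times the two coordinates, and put

$$p_1=\tfrac13+\tfrac{S+T}{10},\qquad p_2=\tfrac13+\tfrac{S-T}{10},\qquad p_3=\tfrac13-\tfrac{2S}{10}.$$

Here $\Gamma$ is the preimage under $(S,T)$ of the rays with directions $(1,0)$, $(-1,3)$ and $(-1,-3)$. Along each arc, the difference of the two leading densities has non-zero gradient. At the four junctions the derivative of $(S,T)$ is a similarity. So $P$ is regular and its junctions are unbalanced. Adding categories with small constant densities, and renormalizing, gives an example for every $C\ge3$.

From now on $P$ is a fixed regular distribution. The letters $c,K$ denote positive constants that depend only on $P$ and may change from line to line. The constant $\gamma_0$ is sufficiently small and $m$ is sufficiently large. *With high probability* means with probability tending to $1$ as $m\to\infty$.

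The *excess error* of $h$ is $\mathcal E(h)=\mathrm{er}_P(h)-\mathrm{er}_P(h^*)=\int(\bar p-p_h)$. Let $F=F(h)=\{h\ne h^*\}$. The $u$-neighborhood of $\Gamma$ has area $O(u)$, so (R3) gives

$$|F|\le K\sqrt{\mathcal E(h)},\qquad |F\cap\{d(\cdot,\Gamma)\ge u\}|\le K\mathcal E(h)/u.\tag{3}$$

We use normal coordinates near $\Gamma$. For $x\in\Gamma$, let $n(x)$ be a unit normal, and let $w(x)$ be a small constant times the minimum of $1$ and the distance from $x$ to the junctions. The segments $\{x+tn(x):|t|<2w(x)\}$ are disjoint. On their union, $|t|$ is the distance to $\Gamma$ and the area element is $(1+O(|t|))\,dx\,dt$. The function $t$ has gradient $n(x)$ and bounded second derivatives. Let $\Omega$ be the part where $|t|\le w(x)$.

## 3. The width error and its minimizers

Let $W(h)$ be the set of sample points with $d(z_i,\{h\ne y_i\})>\gamma$. The width error of [4] is $E^\gamma_{\mathbf s}(h)=1-|W(h)|/m$. A *$\gamma$-minimizer* is a classifier that minimizes it.

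Call a set of sample points *separated* if its members with different labels are more than $2\gamma$ apart. By considering midpoints, we see that $W(h)$ is separated. Conversely, the nearest-neighbor rule $h$ built on a separated set $W$ has $W(h)\supseteq W$. Hence $h$ is a $\gamma$-minimizer exactly when $W(h)$ is a largest separated set. This is the vertex cover formulation familiar from [10,11].

We use the following scales:

$$\Lambda=\ln m,\quad \gamma_1=\frac{\Lambda^2}{\sqrt m},\quad \ell=\sqrt\gamma,\quad \sigma=\Big(\frac{\Lambda^2}{m\gamma^2}\Big)^{1/3},\quad \beta=\gamma\sigma^2=\Big(\frac{\Lambda^4}{m^2\gamma}\Big)^{1/3}.$$

Note that $\sqrt\beta=\sigma\ell$ and $m\ell\sqrt\beta=\Lambda^2/\beta$. Also, $\gamma\ge\gamma_1$ if and only if $\sigma\le\Lambda^{-2/3}$.

## 4. The effect of junctions

### 4.1. Statement

**Theorem 4.1.** *Let $P$ be regular. With high probability, the following hold for all $\gamma\in[\gamma_1,\gamma_0]$ and all $\gamma$-minimizers $h$.*

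*(a) $\mathcal E(h)\le K(\gamma^{3/2}+\beta)$. If there are no junctions, then $\mathcal E(h)\le K(\gamma^2+\beta)$.*

*(b) If some junction is unbalanced and $\beta\le c\gamma^{3/2}$, then $\mathcal E(h)\ge c\gamma^{3/2}$.*

### 4.2. Spreading the sample

We first replace the sample by a density, moving mass much less across $\Gamma$ than along it. We use the following extension of the Leighton–Shor matching theorem [12], due to García Trillos and Slepčev [9, Theorem 2.5 of the arXiv version].

> For each $\lambda>1$ there is $L$ with this property. Draw $n$ independent points from a density on the unit square with values in $[1/\lambda,\lambda]$. Except with probability $L\exp(-(\ln n)^{3/2}/L)$, the distribution and the empirical measure have a coupling that moves no mass further than $L(\ln n)^{3/4}/\sqrt n$.

**Lemma 4.2.** *With high probability, for every $\gamma\in[\gamma_1,\gamma_0]$ there are probability densities $\varphi_1,\dots,\varphi_m$ on $X$ with the following properties, where $a=K\gamma\sigma$ and $b=K(\beta+\gamma^2)$.*

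*(i) The functions $q_k=\frac1m\sum_{i:y_i=k}\varphi_i$ satisfy $|q_k-p_k|\le K\sqrt\beta$ almost everywhere.*

*(ii) If $\varphi_i(z)>0$, then $d(z,z_i)\le a$.*

*(iii) If also $z=x+tn(x)\in\Omega$ and $w(x)\ge\ell$, then $|\langle z-z_i,n(x)\rangle|\le b$.*

**Proof.** By adjusting constants, it suffices to treat powers of $2$ in $[\gamma_1/2,\gamma_0]$. Take a partition of unity $(\chi_j)$ by $K/\ell$-Lipschitz functions with supports of diameter at most $\ell/4$, such that any disc of radius $\ell$ meets $O(1)$ supports. Choose a point in each support. Let $n_j$ be the normal there if the normal coordinates are defined, and any unit vector otherwise.

For each $j$, cover the support of $\chi_j$ by rectangles from a grid of $\ell\times\sigma\ell$ rectangles with short sides parallel to $n_j$. Fix such a rectangle $R$ and a label $k$. The expected number of sample points in $R$ with label $k$ is of order $\Lambda^2/\beta\ge\sqrt m$. By Chernoff's bound, the actual number is within a factor $1\pm\sqrt\beta$ of this, except with probability $2e^{-c\Lambda^2}$.

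Condition on this number, map $R$ affinely to the unit square, and apply the matching theorem. The displacement in the square is $O(\sqrt\beta)$. Mapping back, we obtain probability densities $\varphi_i^j$ on $R$, one for each of these sample points. They satisfy

$$\tfrac1m\textstyle\sum_i\varphi_i^j=(1+O(\sqrt\beta))\,p_k\quad\text{on }R.$$

Each is supported within $O(\ell\sqrt\beta)=O(\gamma\sigma)$ of $z_i$, and within $O(\beta)$ of $z_i$ in direction $n_j$. The failure probabilities are smaller than any power of $m$, so all this holds for all choices simultaneously.

Put $\varphi_i=\sum_j\chi_j(z_i)\varphi_i^j$. Then (ii) holds. On the support of $\varphi_i^j$ we have $\chi_j(z_i)=\chi_j(z)+O(\sqrt\beta)$, and only $O(1)$ indices $j$ contribute at any point. This gives (i).

In the situation of (iii), the normal coordinates are defined on the disc of radius $\ell/2$ about $z$. So every contributing $n_j$ is within $K\ell$ of $n(x)$. Hence $|\langle z-z_i,n(x)\rangle|\le K\beta+K\ell a$, and $\ell a=K\gamma\sqrt\beta\le K(\beta+\gamma^2)$. □

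We assume the conclusion of Lemma 4.2 whenever $\gamma\in[\gamma_1,\gamma_0]$. Note that $a=o(\gamma)$, and that $a^2/\gamma$, $a\ell$, $a\sigma$ and $\gamma\sqrt\beta$ are all $O(b)$. In the situation of (iii), Taylor's theorem and Pythagoras' theorem therefore give

$$|t(z_i)-t(z)|\le Kb,\qquad d(z+\tau n(x),z_i)\le\gamma\quad\text{for }|\tau|\le\gamma-Kb.\tag{4}$$

### 4.3. Comparison with the Bayes classifier

For a classifier $h$, put $q_h(z)=q_{h(z)}(z)$ and

$$g_h=q_h-\frac1m\sum_{i\in W(h)}\varphi_i.$$

If $i\in W(h)$ and $\varphi_i(z)>0$, then $y_i=h(z)$. So $0\le g_h\le q_h$, and

$$E^\gamma_{\mathbf s}(h)=1-\int q_h+\int g_h.\tag{5}$$

Let $\Gamma_h$ be the set where $h$ is not locally constant. By (ii),

$$g_h=0\ \text{ where } d(\cdot,\Gamma_h)>\gamma+a,\qquad g_h=q_h\ \text{ where } d(\cdot,\Gamma_h)<\gamma-a.\tag{6}$$

**Lemma 4.3.** *Let $\theta=1/3$ if there are junctions, and $\theta=1/2$ otherwise. Every classifier $h$ satisfies*

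$$E^\gamma_{\mathbf s}(h)-E^\gamma_{\mathbf s}(h^*)\ge\tfrac12\mathcal E(h)-Kb-K\gamma\,\mathcal E(h)^\theta.$$

**Proof.** Write $\mathcal E=\mathcal E(h)$ and $L_\Gamma=\int_\Gamma\bar p\,dx$. By (i) and (3),

$$\int(q_{h^*}-q_h)\ge\mathcal E-K\sqrt{\beta\mathcal E}\ge\tfrac12\mathcal E-K\beta.$$

Next we bound $\int g_{h^*}$ from above. If $g_{h^*}(z)>0$, then $\varphi_i(z)>0$ for some $z_i$ within $\gamma$ of $\Gamma$. Outside a set of area $O(\gamma^2)$ around the junctions, such a point $z$ lies in $\Omega$ and has $|t|\le\gamma+a$. By (4), it has $|t|\le\gamma+Kb$ if $w(x)\ge\ell$. The part of $\Gamma$ where $w<\ell$ has length $O(\ell)$. Hence

$$\int g_{h^*}\le2\gamma L_\Gamma+Kb.$$

It remains to bound $\int g_h$ from below. For $x\in\Gamma$, put

$$\eta(x)=\int_{-w(x)}^{w(x)}|t|\,\mathbb I\big(x+tn(x)\in F\big)\,dt,\qquad r(x)=\gamma+\sqrt{2\eta(x)}.$$

By (R3), $\int_\Gamma\eta\le K\mathcal E$, and so $\int_\Gamma r\le K(\gamma+\sqrt{\mathcal E})$. Let $\gamma_x=\gamma-Kb$, as in (4), if $w(x)\ge\ell$, and let $\gamma_x=\gamma-a$ otherwise. Then $\int_\Gamma(\gamma-\gamma_x)\le Kb$.

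Suppose that $r=r(x)\le w(x)$. Each half of the normal segment meets $F$ in measure at most $\sqrt{2\eta(x)}$. So, for each of the two categories $k$ adjacent to $x$, the set

$$T_k=\{t\in[-r,r]:h(x+tn(x))=k\}$$

has measure at least $\gamma$.

The points of $T_k$ at distance less than $\gamma_x$ from $[-r,r]\setminus T_k$ have measure at least $\gamma_x$. Indeed, either they form all of $T_k$, or $T_k$ contains an interval of length $\gamma_x$ adjoining its complement. By (ii) and (4), no $\varphi_i$ with $i\in W(h)$ is positive at these points. There we have $g_h=q_k\ge\bar p(x)-K(r+\sqrt\beta)$. The segment at $x$ thus contributes at least

$$2\gamma_x\,\bar p(x)-K\gamma\big(r(x)+\sqrt\beta\big).$$

If instead $r(x)>w(x)$, then $w(x)\le2\gamma$ or $\eta(x)\ge w(x)^2/8$. The first case occupies length $O(\gamma)$. On a subset of $\Gamma$ of length $\lambda$, the integral of $w^2$ is at least $c\lambda^3$, and at least $c\lambda$ if there are no junctions. So the second case occupies length $O(\mathcal E^\theta)$.

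Integrating over $\Gamma$ gives $\int g_h\ge2\gamma L_\Gamma-Kb-K\gamma\mathcal E^\theta$. Now apply (5). □

### 4.4. Moving a junction

The next lemma transfers Steiner's $120^\circ$ rule to the sample.

**Lemma 4.4.** *If some junction is unbalanced, then some classifier $h'$ has $E^\gamma_{\mathbf s}(h')\le E^\gamma_{\mathbf s}(h^*)-c\gamma^{3/2}$.*

**Proof.** Let $o$ be the junction, with unit tangents $e_1,e_2,e_3$. Their sum is non-zero, so there is a vector $v$ with $|v|<1/2$ and $\sum_j|e_j-v|=3-2c_1$, where $c_1>0$.

Let $\rho=\kappa\ell$, for a small constant $\kappa$. The arcs leave the disc $B(o,\rho)$ at the points $o+\rho e_j+O(\rho^2)$. Inside the disc, replace them by the segments joining $o+\rho v$ to these points. Let $h'$ be the corresponding classifier. The three densities involved agree at $o$, so

$$\int(q_{h^*}-q_{h'})\le K\rho^2(\rho+\sqrt\beta)\le K(\kappa^2+\sigma)\gamma\rho,$$

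with $K$ independent of $\kappa$.

The functions $g_{h'}$ and $g_{h^*}$ agree outside $B(o,\rho+2\gamma)$. By (6), their integrals over that disc are respectively at most $(6-4c_1+o(1))\bar p(o)\gamma\rho$ and at least $(6-o(1))\bar p(o)\gamma\rho$. Here $o(1)$ tends to zero as $\gamma\to0$ and $m\to\infty$, with $\kappa$ fixed. Choose $\kappa$ small, then $\gamma_0$ small, and use (5). □

**Proof of Theorem 4.1.** For a minimizer, the left-hand side in Lemma 4.3 is at most $0$. Hence $\mathcal E(h)\le K(b+\gamma^{1/(1-\theta)})$, which is (a).

Under the hypotheses of (b), Lemma 4.4 makes that left-hand side at most $-c\gamma^{3/2}$, while $Kb$ is at most half of this in size. So $K\gamma\,\mathcal E(h)^{1/3}\ge c\gamma^{3/2}$, which is (b). □

## 5. The effect of noise

### 5.1. Statement and preparations

The term $\beta$ is present for every regular distribution, with or without junctions.

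**Theorem 5.1.** *Let $P$ be regular. With high probability, for all $\gamma\in[\frac12m^{-1/2},m^{-1/3}]$, every $\gamma$-minimizer $h$ has $\mathcal E(h)\ge c\Lambda^{-25}\beta$.*

We place many thin windows along $\Gamma$. By symmetry, a constant proportion of them prefer the boundary to be displaced. A minimizer with very small excess error would contradict this.

With high probability, the distances between sample points differ from one another by more than $m^{-5}$, since each of the $O(m^4)$ comparisons fails with probability $O(m^{-5})$. One of the two multiples of $m^{-6}$ adjacent to $\gamma$ then has the same separated sets as $\gamma$. So we may take $\gamma\in m^{-6}\mathbb Z$ (allowing the range to extend by $m^{-6}$). It suffices to rule out a largest separated set $W$ and a classifier $h$ such that

$$h=y_i\ \text{ on } B(z_i,\gamma/2)\ \text{ for all } i\in W,\qquad \mathcal E(h)\le\Lambda^{-25}\beta.\tag{7}$$

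With high probability, each square of a grid of mesh about $m^{-1/2}$ contains at most $\Lambda$ sample points. We may therefore also assume that

$$\text{every disc of radius }\gamma\text{ contains at most }K\Lambda m\gamma^2\text{ sample points.}\tag{8}$$

In our range $\gamma\le Km^{-1/18}\sqrt\beta$, so $b=O(\beta)$ and $\ell=o(\sigma)$. Put

$$\ell'=\Lambda^{-8}\ell,\qquad u=\sigma\ell'=\Lambda^{-8}\sqrt\beta,\qquad N=mu\ell=\frac{\Lambda^{-6}}{\beta},\qquad \Delta=\frac{\sqrt N}{\Lambda}=\Lambda^{-6}m\beta\ell.$$

Then $\gamma=o(u)$, $\gamma=o(\ell')$ and $Nu^2\to0$.

Fix a patch $|x|,|t|\le4\kappa_0$ of $\Omega$, where $x$ now denotes arc length and $\kappa_0$ is a small constant. Name the categories so that $h^*=1$ for $t>0$ and $h^*=2$ for $t<0$. A sample point in the patch is *wrong* if $y_i\ne h^*(z_i)$.

Let $H\in[4u,5u]\cap\gamma\mathbb Z$. For each integer $j$ with $|j\ell|\le\kappa_0$, define a *window* $Q$. It is the Euclidean rectangle centered at the point with coordinates $((j+\frac12)\ell,2u)$, with length $\ell-2\ell'$ along the tangent and height $2H$ along the normal. Its *band* $M$ is the concentric rectangle with the same length and height $2u$.

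On $Q$, the Euclidean coordinates agree with $(x,t)$ up to $o(\ell')$ and $o(u)$ respectively. In particular, the windows are at least $\ell'$ apart, and $M$ lies in $\{t\ge u-o(u)\}$.

A separated set of sample points in $Q$ is *admissible* if its members within $3\gamma$ of the top have label $1$, and those within $3\gamma$ of the bottom have label $2$. Let $G(Q)$ be the largest size of an admissible set. The window is *low* if some admissible set $V$ satisfies the following.

* **(L1)** $|V|\ge G(Q)-\Delta$.
* **(L2)** At most $N/\Lambda$ members of $V\cap M$ have label $2$.
* **(L3)** The part of $M$ within $2\gamma$ of members of $V$ with label other than $1$ has area at most $u\ell/\Lambda$.

### 5.2. Many windows are not low

**Lemma 5.2.** *With high probability, for all the above values of $\gamma$ and $H$, at most two thirds of the windows are low.*

**Proof.** First replace the sample by a Poisson process with intensities $mp_k$, and consider one window. We use the standard fact that Poisson processes with intensities $f,f'$ are within total variation distance $(\int(\sqrt f-\sqrt{f'})^2)^{1/2}$.

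For $k\ne2$, let $p_k^0(z)$ be the value of $p_k$ at the projection of $z$ onto the long axis of $Q$. Let $p_2^0=p_1^0$. Then $|p_k-p_k^0|\le Ku$ on $Q$. So the process $\omega$ on $Q$ with intensities $mp_k^0$ is within distance $K\sqrt{Nu^2}=o(1)$ of the true one.

Reflecting in the long axis and exchanging labels $1$ and $2$ preserves both the law of $\omega$ and admissibility. Call a configuration *high* if its image under this operation is low. Then $\omega$ is high and low with equal probabilities.

Let $\lambda=(N\Lambda)^{-1/2}$. Let $\xi$ be an independent Poisson process on $M$ of points with label $2$, with intensity $\lambda mp_2^0$. Its mean size $\mu$ is of order $\sqrt{N/\Lambda}$, so $\mu\to\infty$ and $\Delta=o(\mu)$. The laws of $\omega$ and $\omega+\xi$ are within distance $K\lambda\sqrt N=o(1)$. We write $G(\omega)$ for the value of $G(Q)$ in the configuration $\omega$.

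Suppose that $\omega$ is high, and choose a witness as a function of $\omega$. By the mirror image of (L3), the expected number of points of $\xi$ that cannot be added to the witness is $O(\mu/\Lambda)$. So, outside an event of probability $o(1)$,

$$G(\omega+\xi)\ge G(\omega)-\Delta+\tfrac34\mu.$$

Suppose that $\omega+\xi$ is low, and choose a witness as a function of $\omega+\xi$. Given $\omega+\xi$, each point of $M$ with label $2$ belongs to $\xi$ with probability at most $\lambda$. By (L2), the witness contains $O(\mu/\Lambda)$ points of $\xi$ in expectation. Deleting them shows that, outside an event of probability $o(1)$,

$$G(\omega)\ge G(\omega+\xi)-\Delta-\tfrac14\mu.$$

The two inequalities are incompatible. Hence $\Pr(\omega\text{ high})+\Pr(\omega+\xi\text{ low})\le1+o(1)$, and a window is low with probability at most $\frac12+o(1)$.

There are at least $cm^{1/6}$ windows, and they are independent. So more than two thirds are low with probability at most $\exp(-cm^{1/6})$. Conditioning the Poisson process to have $m$ points multiplies this by $O(\sqrt m)$. Finally, there are only polynomially many pairs $(\gamma,H)$. □

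We shall show that (7) forces all but a proportion $o(1)$ of the windows to be low, for some $H$. Call a quantity *negligible* if it is $o(\Lambda^{-6}m\beta)$. This equals $o(\Delta/\ell)$, and the number of windows is of order $1/\ell$. So (L1) holds in almost all windows once we find a set $V$, admissible in each window, such that

$$\sum_Q\big(G(Q)-|V\cap Q|\big)\ \text{ is negligible.}\tag{9}$$

### 5.3. The case $\gamma<\gamma_1$

Here $\sigma>\Lambda^{-2/3}$. Consider the wrong members of $W$ with $|t|\ge u/2$. Their discs of radius $\gamma/2$ lie in $F$, and by (3) the union of these discs has area at most $K\mathcal E(h)/u$. By (8), there are at most $K\Lambda m\mathcal E(h)/u$ such members.

Each of them is within $3\gamma$ of the top or bottom of a window for only $O(1)$ values of $H$. The number of values is of order $u/\gamma$. So for some $H$, the number of wrong members this close to a top or bottom is at most

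$$K\Lambda m\gamma\,\mathcal E(h)/u^2=K\Lambda^{17}\sigma^{-2}m\,\mathcal E(h)\le K\Lambda^{-20/3}m\beta,$$

which is negligible. Delete them from $W$ to obtain $V$. This set is admissible in each window.

Now replace each $V\cap Q$ by a largest admissible set. No conflict arises across a top or a bottom. To remove the other conflicts, delete all points within $2\gamma$ of the lateral sides of the windows. By (8), their number is at most

$$K\Lambda m\gamma u/\ell=K\Lambda^{-7}m\beta/\sigma\le K\Lambda^{-19/3}m\beta,$$

which is negligible. The resulting set is separated, so it is no larger than $W$. This proves (9).

The wrong members considered above number at most $K\Lambda^{-8}mu$. By Vitali's covering lemma, their $2\gamma$-neighborhood has area at most $K\mathcal E(h)/u\le K\Lambda^{-9}u$. Summed over the windows, the allowances in (L2) and (L3) are of order $mu/\Lambda$ and $u/\Lambda$. So these conditions also hold in almost all windows, contradicting Lemma 5.2.

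### 5.4. The case $\gamma\ge\gamma_1$

Deleting points along the lateral sides is now too expensive. Instead we steer the boundary back to $\Gamma$ along lines of slope $\sigma$.

Let $\psi(x)$ be a $\sigma$-Lipschitz function with $0\le\psi\le10u$, and put $\bar\gamma=\gamma+3\beta$. The gradient of $t\pm\psi(x)$ has norm at most $\sqrt{1+4\sigma^2}$. So two points at which one of these functions differs by at least $2\bar\gamma$ are more than $2\gamma$ apart.

Let $R$ be a window, or a coordinate square $|x|,|t|\le r$ with $r\in[2\kappa_0,3\kappa_0]$. To *press* a separated set $V\subseteq R$ to $\psi$, perform two steps.

1. Remove the members with label other than $1$ and $t>\psi-\bar\gamma$. Add all sample points of $R$ with label $1$ and $t\ge\psi+\bar\gamma$.
2. Remove the members with label other than $2$ and $t<-\psi+\bar\gamma$. Add all sample points of $R$ with label $2$ and $t\le-\psi-\bar\gamma$.

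The result is separated. No added point is wrong, and every removed point belonged to $V$. In the result,

$$y_i\ne1\ \Rightarrow\ t\le\psi-\bar\gamma,\qquad y_i\ne2\ \Rightarrow\ t\ge-\psi+\bar\gamma.\tag{10}$$

**Lemma 5.3.** *Suppose that $V$ has no wrong member within $3\gamma$ of the top or bottom of $R$. Let $A$ be the set where $\varphi_i>0$ for some removed point $i$. Let $A'$ consist of the points of $A$ that lie within $K_1a$ of a lateral side, or that satisfy $|t\pm(\psi-\bar\gamma)|\le K_1\beta$ for one choice of sign, where $K_1$ is a large constant. Then pressing reduces the size of $V$ by at most $Km(\sqrt\beta\,|A|+|A'|)$.*

**Proof.** The two steps are symmetric. We treat the first, and restrict $A$ to the points removed in that step. Since $V$ is separated, all its members with $\varphi_i(z)>0$ have the same label. So the number of points removed is at most $m\int_A(\bar p+K\sqrt\beta)$.

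Let $z\in A\setminus A'$, and let $i$ be a removed point with $\varphi_i(z)>0$. By (4), and since $\sigma a=O(\beta)$, the function $t-\psi$ differs by $O(\beta)$ between $z$ and $z_i$. As $z\notin A'$, it follows that $t-\psi\ge-\bar\gamma+K_1\beta$ at $z$. Put

$$z'=z+(2\gamma-K_2\beta)\,n(x),$$

where the constant $K_2$ is chosen large, and $K_1$ is then chosen larger still. Consider any sample point $j$ with label $1$ and $\varphi_j(z')>0$. We claim that it is newly added.

* The vector $z_j-z_i$ has normal component at most $2\gamma-K_2\beta+2b$ in size, and tangential component at most $2a$. So $d(z_i,z_j)\le2\gamma$, and hence $j\notin V$.
* At $z_j$ we have $t-\psi\ge2\gamma-\bar\gamma+(K_1-K_2-K)\beta\ge\bar\gamma$.
* The point $z_j$ lies in $R$. Indeed, $z_i$ is more than $3\gamma$ from the top and the bottom. Also $z$ is more than $K_1a$ from the lateral sides, and $z'-z$ is parallel to them up to $O(\gamma\ell)=O(a)$.

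This proves the claim. The map $z\mapsto z'$ is injective, with Jacobian $1+O(\gamma)$. Since $t(z')>0$, we have $q_1(z')\ge\bar p(z)-K\sqrt\beta$ almost everywhere. So at least $m\int_{A\setminus A'}(\bar p-K\sqrt\beta)$ points are added. Subtracting gives the result. □

For $0<\tau\le10u$, define

$$\psi_\tau(x)=\min\big\{\tau,\ \sigma\,(d(x,\ell\mathbb Z)-2\ell')_+\big\}.$$

This function vanishes within $2\gamma$ of the lateral sides of all windows. It equals $\tau$ outside the *end zones* $d(x,\ell\mathbb Z)\le12\ell'$. Fix any permitted $H$.

*Pressing the best set in a window.* Press a largest admissible set in $Q$ to $\psi_{10u}$, and call the result $V_Q$. It is still admissible. Points are removed only in the end zones, so $|A|\le Ku\ell'$ and $|A'|\le K(\beta\ell'+au)\le K\beta\ell'$. Lemma 5.3 gives

$$|V_Q|\ge G(Q)-Km\beta\ell'=G(Q)-o(\Delta).\tag{11}$$

*Pressing $W$.* If a wrong member of $W$ has $|t|\ge2\gamma$, then its density $\varphi_i$ is supported in $F$. So Lemma 4.2 and (3) show that $W$ has at most $Km(\gamma+\sqrt{\mathcal E(h)})$ wrong members. By averaging over $r$, some coordinate square $R$ has at most $Km\gamma(\gamma+\sqrt{\mathcal E(h)})$ of them within $3\gamma$ of its boundary. This number is negligible. Delete these points, press the remaining part of $W$ in $R$ to $\psi_\tau$, and call the result $V$. We now choose $\tau\in[u/4,u/2]$ so that the loss is negligible.

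The part of $A$ in the end zones with $|t|\le u$ has area $O(u\ell'/\ell)$. By (7), the rest of $A$ lies in $F\cap\{|t|\ge u/5\}$. This set does not depend on $\tau$, and has area $O(\mathcal E(h)/u)$.

Now consider $A'$. The two layers of thickness $O(\beta)$ occupy area $O(\beta\ell'/\ell)$ in the end zones. Outside the end zones $\psi_\tau=\tau$. So, by averaging, for some $\tau$ the layers meet $F\cap\{|t|\ge u/5\}$ there in area $O(\beta\mathcal E(h)/u^2)$. Near the lateral sides of $R$ no member is wrong, so the points removed there have $|t|\le\bar\gamma$. They contribute area $O(\gamma^2)$.

By Lemma 5.3, the loss is at most

$$Km\big(\Lambda^{-8}\beta+\Lambda^{16}\mathcal E(h)+\gamma^2\big),$$

which is negligible. By (10), each $V\cap Q$ is admissible and satisfies (L2) and (L3).

*Gluing.* Replace each $V\cap Q$ by $V_Q$. There is no conflict across the top or bottom of a window, by admissibility and (10). There is none across a lateral side either. Both pressing functions vanish there, so (10) allows only label $1$ with $t\ge\bar\gamma$ and label $2$ with $t\le-\bar\gamma$.

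Finally, restore the undeleted members of $W$ outside $R$. No point near $\partial R$ is wrong, so conflicts across $\partial R$ occur only within $O(\gamma)$ of the two points of $\Gamma\cap\partial R$. By Lemma 4.2, they are removed by deleting $O(m\gamma^2)$ points, which is negligible.

The resulting separated set is no larger than $W$. Together with (11), this proves (9). Thus almost all windows are low, contradicting Lemma 5.2. This completes the proof of Theorem 5.1. □

## 6. Bounds on the excess error

The first theorem is the main result. The second is included for comparison.

**Theorem 6.1.** *Let $P$ be a regular distribution on the flat torus with at least one unbalanced junction. With high probability, all of the following hold.*

*(a) For every $\gamma\in[\gamma_1,\gamma_0]$, every $\gamma$-minimizer $h$ satisfies*

$$c\Lambda^{-25}(\gamma^{3/2}+\beta)\le\mathcal E(h)\le K(\gamma^{3/2}+\beta).$$

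*In particular, $\mathcal E(h)\le K(\Lambda^2/m)^{6/11}$ when $\gamma=(\Lambda^2/m)^{4/11}$.*

*(b) For every $\gamma>0$, some $\gamma$-minimizer $h$ satisfies*

$$\mathcal E(h)\ge c\Lambda^{-25}m^{-6/11}.$$

*If $\frac12m^{-1/2}\le\gamma\le\gamma_0$, then every $\gamma$-minimizer does.*

*(c) Fix $\delta\in(0,1)$, and let $\epsilon$ be the term (2). Any pair $(h,\gamma)$ that brings the right-hand side of (1) to within less than $1/m$ of its infimum satisfies*

$$c(\Lambda/m)^{3/8}\le\mathcal E(h)\le K(\Lambda/m)^{3/8}.$$

*In this part the constants may also depend on $\delta$.*

**Theorem 6.2.** *Let $P$ be a regular distribution on the flat torus with no junctions, and let $\gamma=(\Lambda^2/m)^{2/7}$. With high probability, every $\gamma$-minimizer satisfies $\mathcal E(h)\le K(\Lambda^2/m)^{4/7}$.*

Part (b) holds for all widths at once. It therefore covers any rule for selecting $\gamma$, and so any replacement for $\epsilon$ in (1) that does not depend on $h$. For very small widths one can only speak of *some* minimizer, since any classifier can be made into a minimizer by changing it on area $O(m\gamma^2)$.

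The loss is due to the method. If the densities are $C^2$, as in the Example, then standard kernel estimates have uniform error $O((\Lambda/m)^{1/3})$. By (R3), the resulting plug-in classifier has excess error $O((\Lambda/m)^{2/3})$, for any number of categories. The exponent $4/7$ in Theorem 6.2 is the one that Mammen and Tsybakov [14] found to be minimax for twice differentiable planar boundaries with linear noise. The third category lowers it to $6/11$.

The width error is also the empirical adversarial risk with budget $\gamma$. For two categories, Bungert, García Trillos and Murray [5] identified this risk as the ordinary error plus a non-local perimeter. García Trillos, Jacobs and Kim [8] gave a transport formulation for several categories.

The closest work is that of Morris, Murray and Stinson [15], on two categories. They bound the Hausdorff distance from a minimizer to the Bayes classifier by $O(\sqrt\gamma)$ for Lipschitz boundaries, and by $O(\gamma)$ for smooth ones. They support the optimality of $\sqrt\gamma$ with a heuristic calculation, and point to multi-category junctions as a next step. In the plane, their results for samples need $\gamma$ to be at least about $m^{-1/3}$ and $m^{-1/4}$ respectively, and concern a version in which perturbations are restricted to sample points. Theorem 6.1 treats junctions, reaches the smaller widths at which the optimum lies, and gives matching lower bounds for fixed distributions.

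Several ideas in our proofs come from elsewhere. The use of [9], and of a shift by $2\gamma$ to compare classifiers, appears in [15]. Playing bulk noise against the cost of deforming a boundary is the strategy of Aizenman and Wehr [1] and of Licea, Newman and Piza [13]; see [7] for a recent study of planar perimeter in white noise. The small perturbation in Lemma 5.2 follows the method of Chatterjee [6].

**Proof of Theorem 6.1.** Put $\gamma_*=(\Lambda^2/m)^{4/11}$, so that $\beta/\gamma^{3/2}=(\gamma_*/\gamma)^{11/6}$. Let $\frac12m^{-1/2}\le\gamma\le\gamma_0$. If $\gamma\ge K\gamma_*$, then Theorem 4.1(b) applies. Otherwise $\gamma\le m^{-1/3}$ and $\beta\ge c\gamma^{3/2}$, and Theorem 5.1 applies. In both cases every minimizer has

$$\mathcal E(h)\ge c\Lambda^{-25}(\gamma^{3/2}+\beta)\ge c\Lambda^{-25}m^{-6/11}.$$

With Theorem 4.1(a), this proves (a) and the last sentence of (b).

For the remaining widths, take a minimizer $h$. It is constant on a disc of radius slightly larger than $\gamma$ about each member of $W(h)$. Let $U$ be the union of these discs. Changing $h$ outside $U$ gives another minimizer, so we may assume that $F\supseteq X\setminus U$. By (3), it suffices to show that $|F|\ge c$. If $\gamma<\frac12m^{-1/2}$, we can take $|U|<0.8$, and this is immediate.

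Suppose that $\gamma>\gamma_0$. One sector at the unbalanced junction has angle less than $120^\circ$. A point of this sector close enough to the junction lies in no closed disc of radius $\gamma_0$ on which $h^*$ is almost everywhere constant. By compactness, the point has a fixed neighborhood $B$ with the following property: on any disc of radius $\gamma_0$ meeting $B$, every constant differs from $h^*$ on area at least $c$. Either $U$ misses $B$, or $h$ is constant on such a disc. In both cases $|F|\ge c$. This proves (b).

For (c), note that $h$ is a $\gamma$-minimizer, because width errors are multiples of $1/m$. The term (2) is of order $\gamma^{-1}\sqrt{\ln(2/\gamma)/m}$. Let $\mathrm{er}_{\mathbf s}$ denote the ordinary sample error, and put

$$\Phi(\gamma)=\min_{h'}E^\gamma_{\mathbf s}(h')-\mathrm{er}_{\mathbf s}(h^*).$$

For $\gamma\in[\gamma_1,\gamma_0]$, Lemma 4.2 shows that $E^\gamma_{\mathbf s}(h^*)-\mathrm{er}_{\mathbf s}(h^*)$ is of order $\gamma$. Lemma 4.3 shows that minimizing lowers this by at most $K(\beta+\gamma^{3/2})$. So $c\gamma\le\Phi(\gamma)\le K\gamma$. For $\gamma>\gamma_0$, monotonicity gives $\Phi(\gamma)\ge c$. For $\gamma\le m^{-1/2}$, we have $\epsilon\ge2$ and $\Phi\ge-1$.

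For $m^{-1/2}<\gamma<\gamma_1$, divide $X$ into $O(\gamma^{-2})$ dyadic squares of diameter at most $2\gamma$. A separated set uses only one label in each square. Hence $\min_{h'}E^\gamma_{\mathbf s}(h')\ge\mathrm{er}_P(h^*)-Z$, where $Z$ is the $\ell_1$ distance between the empirical and true distributions of the pair (square, label). By Cauchy–Schwarz, $\mathbb EZ\le K/(\gamma\sqrt m)$.

There are $O(\ln\Lambda)$ such partitions. So Markov's inequality gives $Z\le\Lambda^{1/4}/(\gamma\sqrt m)=o(\epsilon)$ for all of them, with high probability. Also $|\mathrm{er}_{\mathbf s}(h^*)-\mathrm{er}_P(h^*)|\le\Lambda/\sqrt m$ with high probability. Thus $\Phi+\epsilon\ge\epsilon/2\ge c\Lambda^{-3/2}$ in this range.

It follows that the infimum of $\Phi+\epsilon$ is of order $(\Lambda/m)^{1/4}$, and that it is approached only at widths of that order. Theorem 4.1 now gives (c). □

**Proof of Theorem 6.2.** For this width, $\beta=\gamma^2=(\Lambda^2/m)^{4/7}$. Apply Theorem 4.1(a). □

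## 7. Conclusions

For regular distributions on the torus with an unbalanced junction, the width bound of [4] selects a classifier whose excess error has exponent $3/8$. Changing the complexity term can raise this to $6/11$, and no further, provided the term does not depend on the classifier. Without junctions, the exponent $4/7$ is attained. Passing the barrier requires a bound that distinguishes between classifiers with the same width error.

We have not optimized the logarithmic factors. We also leave open the exact rate when every junction is balanced, and the corresponding exponents in higher dimensions.
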